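\documentclass[final,12pt,times,sort&compress]{elsarticle}
\usepackage{amsmath,amssymb}

\newcommand{\eproof}{\hfill\rule{2.2mm}{3.0mm}\medskip}
\newcommand{\Proof}{\noindent{\bf Proof.~~}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}\,}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\dist}{{\rm dist}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\re}{{\rm Re}\,}
\newcommand{\va}{{\mathbf a}}
\newcommand{\ve}{{\mathbf e}}
\newcommand{\vg}{{\mathbf g}}
\newcommand{\vp}{{\mathbf p}}
\newcommand{\vu}{{\mathbf u}}
\newcommand{\vv}{{\mathbf v}}
\newcommand{\vw}{{\mathbf w}}
\newcommand{\vx}{{\mathbf x}}
\newcommand{\vz}{{\mathbf z}}
\newcommand{\vl}{{\boldsymbol\ell}}
\newcommand{\vxi}{{\boldsymbol\xi}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\LL}{{\mathcal L}}
\newcommand{\MM}{{\mathcal M}}
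\newcommand{\CC}{{\mathcal C}}
\numberwithin{equation}{section}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\newtheorem{coro}[prop]{Corollary}
\newtheorem{defi}{Definition}[section]

\begin{document}
\begin{frontmatter}

\title{Phase retrieval for arbitrary isotropic sub-Gaussian measurements:
polynomial lists and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gao, Liu and Wang solve phase retrieval from $O(d\log^2d)$ sub-Gaussian
measurements whose fourth moments have a special form. We show that this form
can be dropped, and we prove lower bounds on the cost of dropping it. Fix $K$ and
$\varepsilon$, and take any isotropic $K$-sub-Gaussian law on $\R^d$ or $\C^d$
with known fourth moments. From $O(d)$ measurements of a signal in the unit ball
we compute, in polynomial time, a list of $O(d^{{\rm poly}(K/\varepsilon)})$
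vectors. With high probability one of them is within $\varepsilon$ of the signal.
No independence of coordinates, small-ball condition or injectivity is assumed.
If the law is also stable at the signal, a local method then converges to the
signal linearly. The exponents must grow with $K$. Certain ternary laws, which are
not stable, force lists of order $d^{K^2/2}$. Under the randomized Exponential
Time Hypothesis, the intensities of such laws cannot be fitted to mean square
error below $1/(12K^2)$ in time $f(K)d^{o(K)}$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Detectors in optics and crystallography record intensities and lose phases. In
the finite dimensional model, a signal $\vx\in\FF^d$, with $\FF=\R$ or $\C$, is
observed through $y_j=|\va_j^*\vx|^2$, where $\va_1,\dots,\va_N$ are independent
copies of a random vector $\va$. A global phase is always lost, so errors are
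measured by $\dist(\vz,\vx)=\min\{\|\vz-\omega\vx\|:\omega\in\FF,\ |\omega|=1\}$.
More can be lost. If $\va$ consists of random signs, the coordinate vectors
$\ve_1,\dots,\ve_d$ all give the same data. The following question makes sense for
every law.

\medskip\noindent
{\bf The List Phase Retrieval Problem.}~~{\em Given $\{(\va_j,y_j)\}_{j=1}^N$,
find a list of vectors, one of which is close to $\vx$. How short can the list
be, and how quickly can it be found?}
\medskip

For Gaussian measurements a single vector suffices. It can be found by PhaseLift
\cite{CL}, or by spectral initialization followed by Wirtinger Flow
\cite{CLS,CC}. Gao, Liu and Wang \cite{GLW} carried the second approach over to
nondegenerate sub-Gaussian laws satisfying
\begin{equation}\label{eq:GLW}
 \E\big(|\va^*\vx|^2\va\va^*\big)=\tau_2\|\vx\|^2I+\tau_3\vx\vx^*
 +\tau_4\,{\rm diag}(|x_1|^2,\dots,|x_d|^2).
\end{equation}
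The last term biases the spectral method towards the coordinate directions. Their
generalized spectral initialization subtracts it, and succeeds with
$N=O(d\log^2d)$.

Related results are of two kinds. The first gives algorithms for structured laws.
For independent sub-Gaussian entries, with a moment or incoherence condition,
$O(d)$ measurements suffice for PhaseLift \cite{KL,KS} and for overparametrized
least squares \cite{McRae}; see \cite{HL} for heavy-tailed sampling. The second
concerns stability. Eldar and Mendelson \cite{EM} proved stable uniqueness under
a small-ball condition, and \cite{AdRT} treats spans of independent variables.
Stability yields fast local convergence \cite{DR,DDP}, but the initializations in
those papers need further hypotheses on the law. {\em We know of no earlier
polynomial-time initialization that covers all stable isotropic sub-Gaussian
laws, and of no polynomial bound on the number of ambiguities of the unstable
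ones.} Subsection \ref{sub:example} gives a stable example on which both the
expected spectral matrix and PhaseLift fail to single out the signal.

In this paper we ask how far the model of \cite{GLW} can be enlarged. We keep only
the following.

\medskip\noindent
{\bf Conditions on the Measurements:}
\begin{itemize}
\item[(A)] $\E\va\va^*=I$, and $\E\exp(\re\va^*\vv)\le\exp(K^2\|\vv\|^2/2)$ for
all $\vv\in\FF^d$, where $K\ge1$.
\item[(B)] The constant $K$ and the linear map
$T(H)=\E\big((\va^*H\va)\va\va^*\big)$ on Hermitian matrices are known.
\end{itemize}
Condition (B) corresponds to knowing the $\tau_i$ in (\ref{eq:GLW}). It places no
restriction on $T$. Put
\[
 \Delta(\vz,\vx)=\Big(\E\big(|\va^*\vz|^2-|\va^*\vx|^2\big)^2\Big)^{1/2},
\]
and call the law {\em $\kappa$-stable at $\vx$} if
$\Delta(\vz,\vx)\ge\kappa\|\vz\vz^*-\vx\vx^*\|_F$ for all $\vz$. We prove three
results.
\begin{enumerate}
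\item Under (A) and (B), with $K$ and the accuracy $\varepsilon$ fixed, the list
problem for a given signal in the unit ball is solvable in polynomial time from
$O(d)$ measurements. The list has size $O(d^{{\rm poly}(K/\varepsilon)})$
(Theorem \ref{theo:main}).
\item If the law is also $\kappa$-stable at $\vx$, with $\kappa$ fixed, then
$O(d)$ measurements and polynomial time give linear convergence to $\vx$
(Theorem \ref{theo:exact}). This includes the model of \cite{GLW}.
\item Without stability, lists of order $d^{K^2/2}$ can be necessary
(Theorem \ref{theo:list}). Finding even one $\vz$ with
$\Delta^2(\vz,\vx)<1/(12K^2)$ is impossible in time $f(K)d^{o(K)}$, assuming the
randomized Exponential Time Hypothesis (Theorem \ref{theo:hard}).
\end{enumerate}

The first result rests on an extension of the diagonal correction of \cite{GLW}.
Every law satisfying (A) has a {\em dictionary} of $O(d)$ vectors that take the
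place of $\ve_1,\dots,\ve_d$. Each signal is close to a combination of
${\rm poly}(K/\varepsilon)$ dictionary vectors and a bounded number of singular
vectors computed from the data. To see why, couple $\va$ with a Gaussian vector
$\vg$, and reweight the probability space so that $\inner{\vg,\vu}$ has a large
mean. If $\inner{\vx,\vu}$ is not small, the part of $\va$ that is linear in $\vg$
makes the intensity large. Either the data show this, or the nonlinear part of
$\va$ cancels it. We prove that cancellation is possible only when $\vu$
correlates with one of $O(d)$ fixed vectors.

The coupling is van Handel's strengthening \cite{vH} of Talagrand's comparison
theorem, which builds on work of J.~Liu. The closest work in spirit is
\cite{DHPT}, where Talagrand's theorem is used to certify moment bounds for all
sub-Gaussian laws. Comparing a function with its linear part is the idea behind
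Pisier's $K$-convexity estimate \cite{Pisier}, which gives a quasi-polynomial
bound on exact ambiguities (see Subsection \ref{sub:ternary}). Other borrowed
ideas are credited where they are used. Our constants and exponents are large,
and the algorithm is not proposed for practical use.

Section 2 describes the initialization, and Section 3 treats stable laws.
Section 4 contains the examples and lower bounds. The main theorem is proved in
Section 5, and the Appendix states the probabilistic results that we quote.
Running times count operations on real numbers. Random numbers and singular
value decompositions are available at polynomial cost.

\section{Generalized Spectral Initialization with a Dictionary}\label{sec:init}

We first pass to real vectors. If $\FF=\R$, set $n=d$ and $X_\vx=\vx\vx^T$. If
$\FF=\C$, identify $\C^d$ with $\R^n$, $n=2d$, and set
$X_\vx=\vx\vx^T+(i\vx)(i\vx)^T$. Replace $(\va_j,y_j)$ by
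$(\sqrt2\,\omega_j\va_j,\,2y_j)$, with $\omega_j$ independent and uniform on the
unit circle. The new real vector satisfies (A) with constant $\sqrt2K$. Its fourth
moments are determined by $T$, because only terms with two conjugated factors
survive the average over $\omega_j$.

In the construction below and in Section 5, $\va$, $K$ and $T$ refer to the real
vector. For symmetric $H$ write $\|H\|_T^2=\inner{H,T(H)}=\E(\va^TH\va)^2$. In
both cases
\begin{equation}\label{eq:real}
 y_j=\va_j^TX_\vx\va_j,\quad X_\vx\succeq\vx\vx^T,\quad \tr X_\vx\le2\|\vx\|^2,
 \quad \|X_\vz-X_\vx\|_T\le2\Delta(\vz,\vx).
\end{equation}
The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and
$\|\cdot\|_F$ is the Frobenius norm of a matrix or tensor. Unless stated
otherwise, $c$ and $C$ are positive constants depending only on $K$ and
$\varepsilon\in(0,1)$.

Let $h_k$ be the orthonormal Hermite polynomials for the standard Gaussian
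measure, and let $h_\alpha(\vg)=\prod_lh_{\alpha_l}(g_l)$. Let $\Psi_k(\vg)$ be
the symmetric tensor of order $k$ such that
$\inner{\Psi_k(\vg),\vu^{\otimes k}}=h_k(\inner{\vg,\vu})$ for all unit $\vu$. In
any orthonormal basis, its entry at an index in which each $l$ occurs $\alpha_l$
times is $\sqrt{\alpha!/k!}\,h_\alpha(\vg)$. So if $\vg$ is standard Gaussian and
$\zeta$ is a square integrable random variable on the same space,
\begin{equation}\label{eq:bessel}
 \|\E\zeta\Psi_k(\vg)\|_F^2=\sum_{|\alpha|=k}\big(\E\zeta h_\alpha(\vg)\big)^2
 \le\E\zeta^2 .
\end{equation}

With $C_0$ the absolute constant of Lemma \ref{lem:vH}, set
\begin{gather*}
 \Lambda=C_0K,\qquad r=\lceil(10\Lambda/\varepsilon)^2\rceil,\qquad
 \eta=\frac1{16Kr},\qquad\theta=\frac{\eta^2}8,\qquad
 s=\Big\lceil\frac2{\theta^2}\log\frac2\varepsilon\Big\rceil,\\
 q=\frac{h_r+h_{r-1}}{\sqrt2},\qquad q^2=\sum_{k=0}^{2r}c_kh_k,\qquad
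 \delta=\Big(4\sum_{k=1}^{2r}|c_k|\Big)^{-1}.
\end{gather*}
The weight $q(\inner{\vg,\vu})^2$ is the reweighting mentioned in the
introduction.

We view a tensor $R$ of order $j+2$ as a family of $n\times n$ matrices $R_J$,
indexed by its last $j$ indices $J\in[n]^j$. For a tensor $\Gamma$ of order $j$
put
\[
 R(\Gamma)=\sum_J\Gamma_JR_J,\qquad
 \Phi(R)=\sum_J\big(R_JR_J^T+R_J^TR_J\big).
\]
The algorithm does not compute the Gaussian coupling. It finds substitutes for
its moments: tensors $R_k$ of order $k+1$ for $2\le k\le2r$, and linear maps $G_k$
from symmetric matrices to tensors of order $k$ for $1\le k\le2r$. A polynomial
of degree at most $2r$ has a unique expansion
$p(\vg)=p_0+\sum_{k\ge1}\inner{p_k,\Psi_k(\vg)}$ with symmetric tensors $p_k$. We
associate with it the following quadratic form on $\R\times\R^n$:
\begin{align*}
 Q_p(\lambda,\vv)={}&p_0(\lambda^2+\|\vv\|^2)
 -2\lambda\Big(\frac{\inner{\vv,p_1}}\Lambda
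 +\sum_{k\ge2}\inner{R_k,\vv\otimes p_k}\Big)\\
 &+\sum_{k\ge1}\inner{G_k(\vv\vv^T),p_k}.
\end{align*}
It stands in for $\E(\inner{\va,\vv}-\lambda)^2p(\vg)$. Let $\MM$ be the block
matrix whose $(\alpha,\beta)$ block, for $|\alpha|,|\beta|\le r$, is the symmetric
matrix of $Q_{h_\alpha h_\beta}$. It is an affine function of the $R_k$ and $G_k$.

\medskip\noindent
{\bf Spectral Initialization with a Dictionary:}~~Steps 1 and 2 use only $T$,
$K$ and $\varepsilon$. Steps 3 and 4 use the data.
\begin{enumerate}
\item Find $R_k$ and $G_k$ such that, for all $k$ and all symmetric $H$,
\begin{equation}\label{eq:sdp}
 \MM\succeq-I,\qquad\Phi(R_k)\preceq4kK^2I,\qquad
 \|G_k(H)\|_F^2\le\|H\|_T^2+\delta^2\|H\|_F^2.
\end{equation}
\item Find a set $\DD$ of at most $Cn$ vectors in the unit ball with the following
property. If $\|\vu\|=1$ and $|\inner{\vu,\vl}|\le\theta$ for all $\vl\in\DD$,
then
\begin{equation}\label{eq:dict}
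 \|R_k(\vu^{\otimes(k-1)})\|\le2K\sqrt k\,\eta^{k-1},\qquad2\le k\le2r.
\end{equation}
\item Form $Y=\frac1N\sum_j\min(y_j,L)\,\va_j\va_j^T$, where $L=L(K,\varepsilon)$
is chosen in Lemma \ref{lem:Xhat}. Find $\widehat X$ minimizing $\|T(X)-Y\|$, to
within $\delta^2/48$, over all $X\succeq0$ with $\tr X\le2$.
\item View each $G_k(\widehat X)$ as an $n\times n^{k-1}$ matrix. Let $U$ be the
span of all left singular vectors of these matrices with singular value greater
than $\delta$.
\end{enumerate}

\begin{defi}
For each $\DD'\subset\DD$ with $|\DD'|\le s$, take a grid that forms an
$\varepsilon/2$-net of the unit ball of $U+{\rm span}\,\DD'$. The union $\LL$ of
these nets is the {\em spectral list}.
\end{defi}

\begin{lem}\label{lem:coef}
We have $c_0=1$, $c_1=\sqrt r$ and $|c_k|\le(2\sqrt r)^k/\sqrt{k!}$.
\end{lem}
\Proof The first two values follow from orthonormality and the recurrence
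$th_{m-1}(t)=\sqrt m\,h_m(t)+\sqrt{m-1}\,h_{m-2}(t)$. Since
$h_m'=\sqrt m\,h_{m-1}$, the Gaussian $L^2$ norm of $q^{(j)}$ is at most
$r^{j/2}$. Gaussian integration by parts gives $c_k=\E(q^2)^{(k)}/\sqrt{k!}$. Now
apply the Leibniz rule and the Cauchy--Schwarz inequality.
\eproof

\begin{theo}\label{theo:main}
Assume (A) and (B), and let $0<\varepsilon<1$. Put
$D=C_1K^{12}\varepsilon^{-9}$, where $C_1$ is a sufficiently large absolute
constant. There are $c,C>0$, depending only on $K$ and $\varepsilon$, such that
the following hold.
\begin{itemize}
\item[(i)] A randomized algorithm with running time $Cd^{C}$ completes Steps 1
and 2 with probability at least $1-e^{-d}$.
\item[(ii)] After these steps, $\LL$ is computed in time $C(Nd^2+d^D)$, and
$|\LL|\le Cd^D$.
\item[(iii)] Suppose that Steps 1 and 2 have succeeded. Let $\|\vx\|\le1$ and
$N\ge Cd$. With probability at least $1-2e^{-cN}$, every $\vz$ with $\|\vz\|\le1$
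and $\Delta(\vz,\vx)\le c$ is within $\varepsilon$ of an element of $\LL$. In
particular this holds for $\vz=\vx$.
\end{itemize}
\end{theo}
\Proof See Section \ref{sec:proof}.
\eproof

The theorem has a consequence in which no algorithm appears.

\begin{coro}\label{coro:cover}
Under (A), for $\|\vx\|\le1$, the set
$\{\vz:\|\vz\|\le1,\ \Delta(\vz,\vx)\le c\}$ can be covered by $Cd^D$ balls of
radius $\varepsilon$.
\end{coro}

For random signs and $\vx=\ve_1$, the theorem of Friedgut, Kalai and Naor
\cite{FKN} says that this set lies near $\{\pm\ve_i\}$. Corollary \ref{coro:cover}
is an analogue for all isotropic sub-Gaussian laws. The same example shows that
the size of the dictionary has the right order. All the $\ve_i$ are within
$\varepsilon$ of $U+{\rm span}\,\DD$, so this space has dimension at least
$(1-\varepsilon^2)d$, while we shall see that $\dim U\le C$.

\section{Phase Retrieval with Stable Sub-Gaussian Measurements}

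We return to $\FF^d$ and assume that the law is $\kappa$-stable at $\vx$. In this
section constants depend only on $K$ and $\kappa$. We normalize
$1/2\le\|\vx\|\le1$. Since $\E y_j=\|\vx\|^2$, any nonzero signal can be brought
into this range, with probability $1-2e^{-cN}$, by rescaling with the mean of a
separate batch of $N$ intensities.

The model of \cite{GLW} is stable at every signal. There $\tau_2$, $\tau_3$ and
$\tau_3+\tau_4$ are positive \cite[Lemma 2.1]{GLW}, and (\ref{eq:GLW}) gives
\[
 \E(\va^*H\va)^2=\tau_2(\tr H)^2+\tau_3\|H\|_F^2+\tau_4\sum_iH_{ii}^2
 \ge\min(\tau_3,\tau_3+\tau_4)\|H\|_F^2 .
\]

We refine the list by the Polyak subgradient method for
\[
 f(\vz)=\frac1N\sum_{j=1}^N\big||\va_j^*\vz|^2-y_j\big|.
\]
Let $\vz_0$ minimize $f$ over $\LL$. If $f(\vz_k)=0$, put $\vz_{k+1}=\vz_k$.
Otherwise put
\begin{equation}\label{eq:polyak}
 \vz_{k+1}=\vz_k-\frac{f(\vz_k)}{\|\vxi_k\|^2}\vxi_k,\qquad
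 \vxi_k=\frac2N\sum_{j=1}^N{\rm sign}\big(|\va_j^*\vz_k|^2-y_j\big)\va_j\va_j^*\vz_k.
\end{equation}
The local analysis follows \cite{EM,DR,DDP} and is included for completeness.

\begin{lem}[Sharpness Condition]\label{lem:sharp}
There is $\mu=\mu(K,\kappa)\in(0,1)$ such that, for $N\ge Cd$, with probability at
least $1-4e^{-cN}$,
\[
 \frac1N\sum_j\va_j\va_j^*\preceq2I\qquad\text{and}\qquad
 f(\vz)\ge\mu\,\dist(\vz,\vx)\quad\text{for all }\vz .
\]
\end{lem}
\Proof The first bound is Lemma \ref{lem:cov}. Consider the Hermitian $H$ of rank
at most two with $\|H\|_F=1$. The variables $\zeta=\va^*H\va$ are uniformly
sub-exponential. If $H$ is a multiple of $\vz\vz^*-\vx\vx^*$, stability and
H\"older's inequality give
\[
 \E|\zeta|\ge(\E\zeta^2)^{3/2}(\E\zeta^4)^{-1/2}\ge6\mu
\]
for a suitable $\mu$. On the first event, the function
$H\mapsto\frac1N\sum_j|\va_j^*H\va_j|-\E|\va^*H\va|$ is $3$-Lipschitz in the
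nuclear norm, and hence $6$-Lipschitz in $\|\cdot\|_F$ on our set. This set has a
$\mu/4$-net of size $e^{Cd}$. By Bernstein's inequality and a union bound, the
function has modulus at most $3\mu/2$ on the net, and so at most $3\mu$ on the
whole set. Thus $f(\vz)\ge3\mu\|\vz\vz^*-\vx\vx^*\|_F$. Finally,
\[
 \|\vz\vz^*-\vx\vx^*\|_F^2\ge\tfrac12(\|\vz\|^2+\|\vx\|^2)^2-2|\vz^*\vx|^2
 \ge\tfrac12\|\vx\|^2\dist^2(\vz,\vx)\ge\tfrac19\dist^2(\vz,\vx).
\]
\eproof

\begin{theo}\label{theo:exact}
Assume (A), (B) and $\kappa$-stability at $\vx$, where $1/2\le\|\vx\|\le1$.
Compute $\LL$ with $\varepsilon=\mu^2/32$. If $N\ge Cd$, then with probability at
least $1-e^{-d}-6e^{-cN}$ the iterates (\ref{eq:polyak}) satisfy
\[
 \dist^2(\vz_k,\vx)\le(1-\mu^2/128)^k\qquad\text{for all }k\ge0.
\]
Computing $\vz_0$ takes time $CNd^C$, and each iteration takes time $O(Nd)$.
\end{theo}
\Proof Work on the events of Theorem \ref{theo:main} and Lemma \ref{lem:sharp}.
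Some $\vz\in\LL$ has $\|\vz-\vx\|\le\varepsilon$, and then
$f(\vz)\le2\|\vz-\vx\|\,\|\vz+\vx\|\le4\varepsilon$. Hence
$\dist(\vz_0,\vx)\le4\varepsilon/\mu=\mu/8$.

Suppose that $0<\dist(\vz_k,\vx)\le\mu/8$. Choose the phase of $\vx$ so that
$\vw=\vz_k-\vx$ has norm $\dist(\vz_k,\vx)$. From the identity
$|\va_j^*\vz_k|^2-y_j=2\re(\vw^*\va_j\va_j^*\vz_k)-|\va_j^*\vw|^2$ we get
\[
 \re\vw^*\vxi_k\ge f(\vz_k)-2\|\vw\|^2\ge\tfrac34f(\vz_k)>0.
\]
Also $\|\vxi_k\|\le4\|\vz_k\|\le8$. Therefore
\[
 \|\vz_{k+1}-\vx\|^2\le\|\vw\|^2-\frac{f(\vz_k)^2}{2\|\vxi_k\|^2}
 \le\Big(1-\frac{\mu^2}{128}\Big)\|\vw\|^2,
\]
and the theorem follows by induction.
\eproof

The order of $N$ is optimal, since fewer than $d$ vectors do not span $\FF^d$.

\section{Examples and Lower Bounds}

Throughout this section $\FF=\R$.

\subsection{A stable signal that the spectral matrix does not see}
\label{sub:example}

Let $d\ge3$ and $\va=(\sigma,\va')$. Here $\sigma$ is a random sign, and $\va'$ is
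independent of $\sigma$ and uniform on the sphere of radius $\sqrt{d-1}$ in
$\R^{d-1}$. Condition (A) holds with $K=1$. Take $\vx=\ve_1$, so that every $y_j$
equals $1$.

For $\vz=(\alpha,\beta\vv)$ with $\|\vv\|=1$ we have
$\E\inner{\va',\vv}^4=3(d-1)/(d+1)\ge3/2$. It follows that
\[
 \Delta^2(\vz,\vx)\ge(\alpha^2+\beta^2-1)^2+\tfrac12\beta^4+4\alpha^2\beta^2
 \ge\tfrac16\big((\alpha^2-1)^2+2\alpha^2\beta^2+\beta^4\big).
\]
So the law is $6^{-1/2}$-stable at $\vx$, and Theorem \ref{theo:exact} applies.
On the other hand, the expected spectral matrix is $T(\vx\vx^T)=I$. Moreover
$(I-\vx\vx^T)/(d-1)$ is positive semidefinite, has the same trace as $\vx\vx^T$,
and fits every measurement. Thus $\vx\vx^T$ is not the unique solution of
PhaseLift for any $N$.

\subsection{Ternary measurements with dependent supports}\label{sub:ternary}

The experiments in \cite{GLW} use independent ternary entries. Our lower bounds
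use ternary entries whose signs are independent and whose zeros are not.

Split $[d]$ into nonempty blocks $V_1,\dots,V_m$, and take a regular graph of
positive degree on $[m]$, with its edges oriented arbitrarily. To each edge
$e=(b,b')$ attach a map $\pi_e$ from $V_b\cup V_{b'}$ to a finite set $\Sigma$. An
{\em assignment} chooses one index $i_b\in V_b$ for every $b$. It {\em satisfies}
$e$ if $\pi_e(i_b)=\pi_e(i_{b'})$.

To draw $\va$, choose an edge $e=(b,b')$ and a function $\chi:\Sigma\to\{0,1\}$
uniformly at random. Call the indices in
\[
 B=\{i\in V_b:\chi(\pi_e(i))=0\}\cup\{i\in V_{b'}:\chi(\pi_e(i))=1\}
\]
active. Set $a_i=\pm\sqrt m$ with independent fair signs for $i\in B$, and
$a_i=0$ otherwise. Each index is active with probability $1/m$, so (A) holds with
$K=\sqrt m$. If an assignment satisfies every edge, exactly one of its indices is
active. Hence
\begin{equation}\label{eq:one}
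 \vx=m^{-1/2}\sum_{b=1}^m\ve_{i_b}\qquad\text{satisfies}\qquad
 \|\vx\|=1,\quad\inner{\va,\vx}^2=1\ \text{ almost surely}.
\end{equation}

\begin{theo}\label{theo:list}
Let $K^2=m\ge3$ be an integer dividing $d$. There is a law satisfying (A) with the
following property. Suppose that, for every unit signal $\vx$, a procedure returns
with probability at least $1/2$ a list containing some $\vz$ with
$\dist(\vz,\vx)<1/2$. Then for some signal its expected list size is at least
\[
 \frac12\Big(\frac d{4K^2}\Big)^{K^2/2}.
\]
This holds for every $N$, even if the law is known and the running time is
unlimited.
\end{theo}
\Proof Use blocks of equal size, a cycle on $[m]$, and constant maps $\pi_e$. All
$(d/m)^m$ assignments satisfy every edge, so the signals (\ref{eq:one}) all give
the same data. If two assignments differ in $l$ blocks, their signals have
$\dist^2=2l/m$. Two signals at distance less than $1/2$ from the same $\vz$
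therefore differ in fewer than $m/2$ blocks. So one element of the list serves at
most $2^m(d/m)^{m/2}$ signals. On average the list must serve at least
$\frac12(d/m)^m$ of them.
\eproof

For exact ambiguities, the exponent $K^2$ is optimal up to a factor of order
$\log d$. Let $Z$ be a finite $\varepsilon$-separated set of unit vectors with
almost surely equal intensities, and put
$\|\vv\|_Z=\max_{\vz\in Z}|\inner{\vv,\vz}|$. Then $\E\|\va\|_Z^2=1$. Under the
coupling of Lemma \ref{lem:vH}, the linear Hermite part of $\E(\va\mid\vg)$ is
$\vg/\Lambda$. For $L^2$ functions with values in a normed space of dimension at
most $d$, the projection onto the linear part has norm $O(\log(d+1))$
\cite{Pisier}. Hence $\E\|\vg\|_Z=O(K\log(d+1))$, and Sudakov's inequality gives
$\log|Z|=O(K^2\varepsilon^{-2}\log^2(d+1))$. Corollary \ref{coro:cover} removes
one logarithm at the cost of a higher power of $K/\varepsilon$.

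One might hope to avoid long lists by asking for a single vector that fits the
intensities. This is the population version of the least squares problem in
\cite{GLW}. It also requires an exponent that grows with $K$.

\begin{lem}\label{lem:round}
For $\vz\in\R^d$, let $i_b$ maximize $|z_i|$ over $V_b$. If this assignment
violates a fraction $\phi$ of the edges, then
$\E(\inner{\va,\vz}^2-1)^2\ge\phi/8$.
\end{lem}
\Proof Put $w_i=mz_i^2$ and $t_b=\sum_{i\in V_b\setminus\{i_b\}}w_i$. Averaging
over the signs gives
\[
 \E\big((\inner{\va,\vz}^2-1)^2\mid B\big)
 =\Big(\sum_{i\in B}w_i-1\Big)^2+2\sum_{i,l\in B,\ i\ne l}w_iw_l .
\]
Condition on a violated edge $(b,b')$ and put $t=t_b+t_{b'}$. With probability
$1/4$ neither $i_b$ nor $i_{b'}$ is active. So the first term has mean at least
$\max(1-t,0)^2/4$. Two indices of $V_b$ are both active with probability at least
$1/4$, and $\sum_{i\ne l\in V_b}w_iw_l\ge t_b^2$. The same is true of $V_{b'}$. So
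the second term has mean at least $(t_b^2+t_{b'}^2)/2\ge t^2/4$. The two bounds
add up to at least $1/8$.
\eproof

The randomized Exponential Time Hypothesis states that, for some $\gamma>0$, no
bounded-error algorithm solves 3-SAT on $n_0$ variables in time
$O(2^{\gamma n_0})$. By the reduction in \cite{CHKX}, it implies that no
bounded-error algorithm decides whether an $n_0$-vertex graph has a $k$-clique in
time $f(k)n_0^{o(k)}$, for any computable $f$.

\begin{theo}\label{theo:hard}
Consider the following task. Given $K$, $T$ and access to measurements of a unit
signal $\vx$ under a law satisfying (A), return with probability at least $2/3$ a
vector $\vz$ with $\Delta^2(\vz,\vx)<1/(12K^2)$.
\begin{itemize}
\item[(i)] For every fixed $K$ the task is solvable in polynomial time from
$O(d)$ measurements.
\item[(ii)] Under the randomized Exponential Time Hypothesis it is not solvable in
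time $f(K)d^{o(K)}$ for any computable $f$, even for the ternary laws above.
\end{itemize}
\end{theo}
\Proof (i) Take $\varepsilon=1/(40K^3)$ and return the $\vz\in\LL$ that minimizes
$\|\vz\vz^T-\widehat X\|_T$. Condition (A) gives $\E\inner{\va,\vv}^4\le16K^4$ for
unit $\vv$. So an element of $\LL$ within $\varepsilon$ of $\vx$ has
$\Delta\le8K^2\varepsilon$. By Lemma \ref{lem:Xhat},
$\|\widehat X-\vx\vx^T\|_T\le\delta/2$. Since $\delta\le\varepsilon$, the output
has $\Delta\le9K^2\varepsilon<1/(\sqrt{12}K)$.

(ii) Take a graph on $n_0$ vertices with at least one edge, and let $k\ge4$. Use
$m=k(k-1)$ blocks, one for each ordered pair $(\alpha,\beta)$ of distinct elements
of $[k]$. Each block is a copy of the set of ordered pairs of adjacent vertices,
so $d\le mn_0^2$. Join block $(\alpha,\beta)$ to block $(\beta,\alpha)$, and
require the two chosen pairs to be reverses of each other. For each $\alpha$, join
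the $k-1$ blocks $(\alpha,\cdot)$ in a cycle, and require the chosen pairs to have
the same first vertex. These requirements have the form
$\pi_e(i_b)=\pi_e(i_{b'})$. The graph on the blocks is $3$-regular and has $3m/2$
edges. The assignments satisfying all edges correspond exactly to the ordered
$k$-cliques.

We can sample $\va$ in polynomial time. We can also compute $T$, because the only
nonzero fourth moments are $\E a_i^2a_l^2=m^2\PP(i,l\in B)$. Run the supposed
algorithm on the data $(\va_j,1)$. If a clique exists, these are genuine
measurements by (\ref{eq:one}). With probability at least $2/3$ the output then
satisfies $\E(\inner{\va,\vz}^2-1)^2<1/(12m)$. Lemma \ref{lem:round} gives
$\phi<2/(3m)$, so no edge is violated. We obtain a clique, which we can verify.
Since $K=\sqrt m\le k$, this decides the clique problem in time
$\tilde f(k)n_0^{o(k)}$ for a computable $\tilde f$.
\eproof

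These laws are not stable at the signals (\ref{eq:one}), since changing the sign
of one coordinate leaves the data unchanged. We do not know whether the exponent
in Theorem \ref{theo:exact} can be made independent of $K$ and $\kappa$. For fixed
$\varepsilon<1/2$ and $d\to\infty$, the best exponent of the list size lies
between the orders $K^2$ and $K^{12}$, and we have not closed this gap.

\section{Proof of Theorem \ref{theo:main}}\label{sec:proof}

We use the real notation of Section \ref{sec:init}. Condition (A) implies that
$\E\va=0$ and $\PP(|\inner{\va,\vv}|>Kt)\le2e^{-t^2/2}$ for unit $\vv$. By Lemma
\ref{lem:vH} we may fix a standard Gaussian vector $\vg$ with
$\va=\Lambda\,\E(\vg\mid\va)$. Then
\begin{equation}\label{eq:linear}
 \E\va\vg^T=I/\Lambda .
\end{equation}
The first two lemmas control the higher Hermite coefficients of $\va$.

\begin{lem}\label{lem:info}
Fix an orthonormal basis and positive numbers $\rho_1,\dots,\rho_n$. Put
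$W(\alpha)=\sum_l\alpha_l/\rho_l$. Then
\[
 \sum_{\alpha\ne0}\frac{\|\E\va h_\alpha(\vg)\|^2}{W(\alpha)}
 \le\frac{\pi^2}6K^2\sum_l\rho_l .
\]
\end{lem}
\Proof Let $\vg'$ be standard Gaussian and independent of $(\va,\vg)$. For $t>0$
define a standard Gaussian vector $Z$ by
\[
 Z_l=e^{-t/\rho_l}g_l+\sqrt{1-e^{-2t/\rho_l}}\,g_l'.
\]
We have $\E(h_\alpha(Z)\mid\va,\vg)=e^{-tW(\alpha)}h_\alpha(\vg)$. Parseval's
identity therefore gives
\[
 \E\|\E(\va\mid Z)\|^2=\sum_{\alpha\ne0}e^{-2tW(\alpha)}\|\E\va h_\alpha(\vg)\|^2 .
\]
Let ${\rm KL}(Z)$ be the relative entropy of the conditional law of $(\va,\vg)$
given $Z$ with respect to its unconditional law. The variational formula for
relative entropy and (A) give
\[
 \inner{\vv,\E(\va\mid Z)}\le{\rm KL}(Z)+K^2\|\vv\|^2/2\qquad\text{for all }\vv.
\]
Optimizing over $\vv$ yields $\|\E(\va\mid Z)\|^2\le2K^2\,{\rm KL}(Z)$. The mean
of ${\rm KL}(Z)$ is the mutual information between $(\va,\vg)$ and $Z$, which is
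$-\frac12\sum_l\log(1-e^{-2t/\rho_l})$. Hence
\[
 \sum_{\alpha\ne0}e^{-2tW(\alpha)}\|\E\va h_\alpha(\vg)\|^2
 \le-K^2\sum_l\log(1-e^{-2t/\rho_l}).
\]
Integrate over $t>0$ and use
$-\int_0^\infty\log(1-e^{-2t/\rho})\,dt=\pi^2\rho/12$.
\eproof

\begin{lem}\label{lem:R}
Let $k\ge2$ and $F=\E\va\otimes\Psi_k(\vg)$. There is a tensor $R$ with
$\Phi(R)\preceq3kK^2I$ whose symmetrization in the last $k$ indices is $F$.
\end{lem}
\Proof Let $\mathcal A$ be the affine space of tensors with this symmetrization.
The function $\tr(\rho\,\Phi(R))$ is convex in $R$. It is linear in $\rho$ on the
compact convex set $\{\rho\succeq0,\ \tr\rho=1\}$. By the minimax theorem, and
since $1+\pi^2K^2/6<3K^2$, it suffices to show that
\begin{equation}\label{eq:minimax}
 \inf_{R\in\mathcal A}\tr(\rho\,\Phi(R))\le k\Big(1+\frac{\pi^2}6K^2\Big)\tr\rho
 \qquad\text{for every }\rho\succeq0 .
\end{equation}
The left side is monotone in $\rho$, so we may assume $\rho\succ0$. Work in an
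eigenbasis of $\rho$, with eigenvalues $\rho_l$. For
$\mathbf l=(l_1,\dots,l_k)\in[n]^k$ put
\[
 W(\mathbf l)=\sum_{j=1}^k\frac1{\rho_{l_j}},\qquad
 \omega_j(\mathbf l)=\frac1{\rho_{l_j}W(\mathbf l)},\qquad
 R_{i,\mathbf l}=k\,\omega_1(\mathbf l)F_{i,\mathbf l}.
\]
The $\omega_j$ sum to one and $F$ is symmetric in $\mathbf l$, so
$R\in\mathcal A$. Using this symmetry again,
\begin{align*}
 \tr(\rho\,\Phi(R))&=\sum_{i,\mathbf l}(\rho_i+\rho_{l_1})R_{i,\mathbf l}^2
 =k\sum_{i,\mathbf l}F_{i,\mathbf l}^2
 \sum_{j=1}^k(\rho_i+\rho_{l_j})\,\omega_j(\mathbf l)^2\\
 &\le k\sum_{i,\mathbf l}\rho_iF_{i,\mathbf l}^2
 +k\sum_{i,\mathbf l}\frac{F_{i,\mathbf l}^2}{W(\mathbf l)} .
\end{align*}
The first sum in the last line is at most $\tr\rho$, by (\ref{eq:bessel}) with
$\zeta=a_i$. The second equals
$\sum_{|\alpha|=k}\|\E\va h_\alpha(\vg)\|^2/W(\alpha)$. Lemma \ref{lem:info} now
gives (\ref{eq:minimax}).
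\eproof

\begin{lem}\label{lem:sdp}
The system (\ref{eq:sdp}) is feasible, and a solution can be found in time $Cn^C$.
\end{lem}
\Proof Take $R_k$ from Lemma \ref{lem:R} and $G_k(H)=\E(\va^TH\va)\Psi_k(\vg)$.
By (\ref{eq:bessel}), $\|G_k(H)\|_F\le\|H\|_T$. By (\ref{eq:linear}) and the
symmetry of the $p_k$,
\[
 Q_p(\lambda,\vv)=\E(\inner{\va,\vv}-\lambda)^2p(\vg).
\]
So $\MM$ is the Gram matrix of the variables $-h_\alpha(\vg)$ and
$a_ih_\alpha(\vg)$, and $\MM\succeq0$. The three constraints thus hold with
margins $I$, $kK^2I$ and $\delta^2\|H\|_F^2$.

There are at most $Cn^C$ variables and entries of $\MM$, and the coefficients of
$\MM$ are bounded by $C$. Since $\E\inner{\va,\vv}^4\le16K^4$ for unit $\vv$, the
norm $\|H\|_T$ is at most $4K^2$ times the nuclear norm of $H$. In particular
$\|H\|_T\le4K^2\sqrt n\,\|H\|_F$. The feasible set is therefore convex, contains
a ball of radius $cn^{-C}$, and lies in the ball of radius $Cn^C$ about the
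origin. Eigenvalue computations provide a separation oracle, so the ellipsoid
method finds a feasible point in the stated time.
\eproof

From now on $R_k$ and $G_k$ denote any solution of (\ref{eq:sdp}). The next two
lemmas construct the dictionary. The first bounds its size. Its normalization
is that of the pretty good measurement in quantum information; see \cite{BK}.

\begin{lem}\label{lem:count}
Let $j\ge1$, and let $R$ have order $j+2$ with $\Phi(R)\preceq I$. Suppose that
$\vu_1,\dots,\vu_m$ lie in the unit ball and satisfy
\[
 \|R(\vu_i^{\otimes j})\|\ge\eta^j/2\quad\text{for all }i,\qquad
 |\inner{\vu_i,\vu_l}|\le\theta\quad\text{for }i\ne l.
\]
Then $m\le4n\eta^{-2j}$.
\end{lem}
\Proof Choose unit vectors with $\vv_i^TR(\vu_i^{\otimes j})\vw_i\ge\eta^j/2$. Put
$P=\sum_i(\vv_i\vv_i^T+\vw_i\vw_i^T)$, so that $\tr P=2m$. Let
$\tilde\vv_i=P^{-1/4}\vv_i$ and $\tilde\vw_i=P^{-1/4}\vw_i$, where negative powers
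are taken on the range of $P$. By the Cauchy--Schwarz inequality,
\[
 \frac{m\eta^j}2\le\sum_J\Big\langle P^{1/4}R_JP^{1/4},\
 \sum_i(\vu_i^{\otimes j})_J\,\tilde\vv_i\tilde\vw_i^T\Big\rangle\le\sqrt{S_1S_2},
\]
where
\[
 S_1=\sum_J\|P^{1/4}R_JP^{1/4}\|_F^2,\qquad
 S_2=\sum_{i,l}\inner{\vu_i,\vu_l}^j\inner{\tilde\vv_i,\tilde\vv_l}
 \inner{\tilde\vw_i,\tilde\vw_l}.
\]
In an eigenbasis of $P$, the arithmetic--geometric mean inequality gives
$S_1\le\frac12\tr(P\,\Phi(R))\le m$. The terms of $S_2$ with $i\ne l$ contribute
at most
\[
 \frac{\theta^j}2\sum_{i,l}\big(\inner{\tilde\vv_i,\tilde\vv_l}^2
 +\inner{\tilde\vw_i,\tilde\vw_l}^2\big)
 \le\frac{\theta^j}2\|P^{1/2}\|_F^2=\theta^jm,
\]
because $\sum_i(\tilde\vv_i\tilde\vv_i^T+\tilde\vw_i\tilde\vw_i^T)=P^{1/2}$. The
terms with $i=l$ contribute at most
\[
 \frac12\sum_i\big(\|\tilde\vv_i\|^4+\|\tilde\vw_i\|^4\big)
 \le\frac12\sum_i\big(\vv_i^TP^{-1}\vv_i+\vw_i^TP^{-1}\vw_i\big)\le\frac n2 .
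\]
Thus $m\eta^{2j}/4\le\theta^jm+n/2$. Since $\theta^j\le\eta^{2j}/8$, the bound
follows.
\eproof

The search for dictionary vectors combines two known devices: contraction with a
Gaussian that happens to correlate with the target, as in \cite{MSS}, and
reduction of a tensor of bounded Frobenius norm to bounded dimension, as in
\cite{BKS}.

\begin{lem}\label{lem:dict}
A set $\DD$ as in Step 2 can be found in time $Cn^C$, with probability at least
$1-e^{-n}$.
\end{lem}
\Proof Fix $2\le k\le2r$. Put $j=k-1$, $R=R_k/(2K\sqrt k)$ and
$\nu(\vu)=\|R(\vu^{\otimes j})\|$, so that $\Phi(R)\preceq I$. Start with
$\DD_k=\emptyset$, and repeat the following. Let
\[
 \CC=\{\vu:\|\vu\|\le1,\ |\inner{\vu,\vl}|\le\theta\text{ for all }\vl\in\DD_k\},
\]
and find $\vu\in\CC$ with
\begin{equation}\label{eq:approx}
 \nu(\vu)\ge\max_\CC\nu-\eta^j/2 .
\end{equation}
If $\nu(\vu)\ge\eta^j/2$, add $\vu$ to $\DD_k$. Otherwise stop. By Lemma
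\ref{lem:count} there are at most $4n\eta^{-2j}$ additions. At the end
$\nu\le\eta^j$ on $\CC$. So $\DD=\bigcup_k\DD_k$ has the required properties.

It remains to achieve (\ref{eq:approx}). Let $\vu_*$ maximize $\nu$ on $\CC$, and
set
\[
 \tau=\frac{\eta^j}{12j},\qquad b=2\sqrt{2\log(2n)},\qquad\lambda=\frac{2b}\tau .
\]
Draw a tensor $\Gamma$ of order $j$ with independent standard Gaussian entries.
By Lemma \ref{lem:tropp} and Markov's inequality, the symmetric set
$\{\Gamma:\|R(\Gamma)\|\le b\}$ has probability at least $1/2$. By Lemma
\ref{lem:shift}, the event
\begin{equation}\label{eq:lucky}
 \|R(\Gamma)-\lambda R(\vu_*^{\otimes j})\|\le b
\end{equation}
has probability at least $\frac12e^{-\lambda^2/2}=\frac12(2n)^{-16/\tau^2}$. Take
unit vectors with $\vv^TR(\Gamma)\vw=\|R(\Gamma)\|$. Let $S$ be the symmetrization
of the tensor $(\vv^TR_J\vw)_J$. Then
\[
 \|S\|_F^2\le\vv^T\Phi(R)\vv\le1,\qquad
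 \inner{S,\vu^{\otimes j}}=\vv^TR(\vu^{\otimes j})\vw\le\nu(\vu)
 \quad\text{for all }\vu.
\]
On the event (\ref{eq:lucky}) we have
$\lambda\inner{S,\vu_*^{\otimes j}}\ge\|R(\Gamma)\|-b\ge\lambda\nu(\vu_*)-2b$.
That is, $\inner{S,\vu_*^{\otimes j}}\ge\nu(\vu_*)-\tau$.

View $S$ as an $n\times n^{j-1}$ matrix. Let $\Pi$ project onto its left singular
vectors with singular value greater than $\tau$. The rank of $\Pi$ is at most
$\tau^{-2}$. Replacing one factor at a time and using the symmetry of $S$, we get
\[
 |\inner{S,\vu^{\otimes j}-(\Pi\vu)^{\otimes j}}|\le j\tau\qquad(\|\vu\|\le1).
\]
Take a $\tau$-net, of size at most $C$, of the unit ball of the range of $\Pi$.
For each net point $\vp$, find $\vu_\vp\in\CC$ minimizing $\|\Pi\vu-\vp\|$ to
within $\tau$. This is a convex program over a set containing the ball of radius
$\theta$. If $\|\vp-\Pi\vu_*\|\le\tau$, then $\|\Pi\vu_\vp-\Pi\vu_*\|\le3\tau$.
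On the event (\ref{eq:lucky}) it follows that
\[
 \nu(\vu_\vp)\ge\inner{S,\vu_\vp^{\otimes j}}
 \ge\inner{S,\vu_*^{\otimes j}}-5j\tau\ge\nu(\vu_*)-\eta^j/2 .
\]
Repeat the draw of $\Gamma$ independently $Cn^C$ times, and keep the candidate
with the largest $\nu$. For $C$ large enough, (\ref{eq:approx}) then holds in all
of the $O(n)$ rounds with probability at least $1-e^{-n}$.
\eproof

We now turn to the data. As in \cite{CC}, truncation avoids logarithmic factors
in $N$.

\begin{lem}\label{lem:Xhat}
Let $\|\vx\|\le1$. For a suitable $L=L(K,\varepsilon)$ and $N\ge Cd$, we have
$\|\widehat X-X_\vx\|_T\le\delta/2$ with probability at least $1-2e^{-cN}$.
\end{lem}
\Proof Put $\delta_1=\delta^2/48$ and $y=\va^TX_\vx\va$. For unit $\vv$,
\[
 0\le\vv^T\big(T(X_\vx)-\E Y\big)\vv\le\E y^2\inner{\va,\vv}^2/L\le C_2K^6/L,
\]
with $C_2$ absolute. Take $L=2C_2K^6/\delta_1$. The vectors
$\sqrt{\min(y_j,L)}\,\va_j$ have sub-Gaussian norm $O(K\sqrt L)$. So Lemma
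\ref{lem:cov} gives $\|Y-\E Y\|\le\delta_1/2$ with the stated probability. Then
$\|T(X_\vx)-Y\|\le\delta_1$, and hence $\|T(\widehat X)-Y\|\le2\delta_1$. The
matrix $H=\widehat X-X_\vx$ has nuclear norm at most $4$. Therefore
$\|H\|_T^2=\inner{H,T(H)}\le12\delta_1=\delta^2/4$.
\eproof

\begin{lem}\label{lem:key}
Let $\|\vz\|\le1$ and $\|X_\vz-\widehat X\|_T\le\delta$. Let $\vu$ be a unit vector
orthogonal to $U$, with $|\inner{\vu,\vl}|\le\theta$ for all $\vl\in\DD$. Then
$|\inner{\vz,\vu}|\le\varepsilon/2$.
\end{lem}
\Proof Write $q(\inner{\vg,\vu})=\sum_{|\alpha|\le r}f_\alpha h_\alpha(\vg)$, so
that $\sum_\alpha f_\alpha^2=1$. The polynomial $p=q(\inner{\vg,\vu})^2$ has
$p_0=1$ and $p_k=c_k\vu^{\otimes k}$. Testing $\MM\succeq-I$ on the vector
$(f_\alpha)_\alpha\otimes(\lambda,\vv)$ gives
\begin{equation}\label{eq:Q}
 Q_p(\lambda,\vv)\ge-\lambda^2-\|\vv\|^2 .
\end{equation}
Set
\[
 b=\frac{\sqrt r}\Lambda\inner{\vz,\vu}
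 +\sum_{k=2}^{2r}c_k\,\vz^TR_k(\vu^{\otimes(k-1)})\vu,\qquad
 \gamma=\sum_{k=1}^{2r}c_k\inner{G_k(X_\vz),\vu^{\otimes k}}.
\]
We have $X_\vz=\vz\vz^T+\vz'\vz'^T$, where $\vz'=0$ in the real case and
$\vz'=i\vz$ in the complex case. Adding (\ref{eq:Q}) at $(\lambda,\vz)$ and at
$(0,\vz')$ gives $2\lambda^2-2\lambda b+2\tr X_\vz+\gamma\ge0$. With $\lambda=b/2$
we obtain
\begin{equation}\label{eq:b}
 b^2\le8+2\gamma .
\end{equation}

The matrices $X_\vz$ and $\widehat X$ are positive semidefinite with trace at
most $2$, so $\|X_\vz-\widehat X\|_F^2\le8$. By (\ref{eq:sdp}),
$\|G_k(X_\vz-\widehat X)\|_F\le3\delta$. Since $\vu\perp U$, we also have
$|\inner{G_k(\widehat X),\vu^{\otimes k}}|\le\delta$. Hence
$|\gamma|\le4\delta\sum_{k\ge1}|c_k|=1$, and (\ref{eq:b}) gives $|b|\le4$.

By Lemma \ref{lem:coef} and (\ref{eq:dict}), the sum in the definition of $b$ has
modulus at most
\[
 \sum_{k\ge2}\frac{(2\sqrt r)^k}{\sqrt{k!}}\,2K\sqrt k\,\eta^{k-1}
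 \le4K\sqrt r\sum_{j\ge1}(2\sqrt r\,\eta)^j\le16Kr\eta=1 .
\]
Therefore $|\inner{\vz,\vu}|\le5\Lambda/\sqrt r\le\varepsilon/2$.
\eproof

\noindent{\bf Proof of Theorem \ref{theo:main}.~~}Part (i) follows from Lemmas
\ref{lem:sdp} and \ref{lem:dict}.

For (ii), note that $\|\widehat X\|_T\le8K^2$. So
$\|G_k(\widehat X)\|_F^2\le65K^4$, and $\dim U\le130rK^4/\delta^2\le C$. Each net
in the definition of $\LL$ therefore has at most $C$ points. There are at most
$(|\DD|+1)^s\le Cd^s$ nets. Steps 3 and 4 take time $C(Nd^2+d^{O(r)})$, and
listing the nets takes time $Cd^{s+O(1)}$, with absolute implied constants. Since
$r=O(K^2\varepsilon^{-2})$ and $s=O(K^{12}\varepsilon^{-8}\log(2/\varepsilon))$,
these exponents are at most $D$.

For (iii), work on the event of Lemma \ref{lem:Xhat}. Let $\|\vz\|\le1$ and
$\Delta(\vz,\vx)\le\delta/4$. By (\ref{eq:real}),
$\|X_\vz-\widehat X\|_T\le\delta$. Start with $V=U$, and let $\vw$ be the
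component of $\vz$ orthogonal to $V$. If $\|\vw\|>\varepsilon/2$, the unit vector
$\vu=\vw/\|\vw\|$ is orthogonal to $U$ and has $\inner{\vz,\vu}>\varepsilon/2$. By
Lemma \ref{lem:key}, some $\vl\in\DD$ has $|\inner{\vu,\vl}|>\theta$. Replace $V$
by $V+\R\vl$. The squared distance from $\vz$ to the new space is at most
\[
 \|\vw-\inner{\vw,\vl}\vl\|^2\le(1-\theta^2)\|\vw\|^2 .
\]
Since $(1-\theta^2)^s\le\varepsilon^2/4$, after at most $s$ such steps $\vz$ is
within $\varepsilon/2$ of $V$. Its projection onto $V$ lies in the unit ball, and
so is within $\varepsilon/2$ of an element of $\LL$.
\eproof

\section*{Appendix A.}
\renewcommand{\thesection}{A}
\setcounter{prop}{0}

\begin{lem}[\cite{vH}, Corollary 1.2]\label{lem:vH}
There is an absolute constant $C_0$ with the following property. Let $X$ be a
centered random vector in $\R^n$ with $\PP(|\inner{X,\vv}|>t)\le2e^{-t^2/2}$ for
all unit $\vv$ and all $t\ge0$. Then $X$ and a standard Gaussian vector $\vg$ can
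be defined on one probability space so that $X=C_0\,\E(\vg\mid X)$.
\end{lem}

\begin{lem}[\cite{Ver}, Remark 5.40]\label{lem:cov}
Let $\vv_1,\dots,\vv_N$ be i.i.d. vectors in $\R^n$ with sub-Gaussian norm at most
$K'$, and let $t>0$. There are $c,C>0$, depending only on $K'$ and $t$, such that
for $N\ge Cn$
\[
 \PP\Big(\Big\|\frac1N\sum_j\vv_j\vv_j^T-\E\vv_1\vv_1^T\Big\|>t\Big)\le2e^{-cN}.
\]
\end{lem}
The complex version follows by separating real and imaginary parts.

\begin{lem}[\cite{Tropp}, Theorem 4.1.1]\label{lem:tropp}
Let $R_J$ be real $n\times n$ matrices with $\sum_JR_JR_J^T\preceq I$ and
$\sum_JR_J^TR_J\preceq I$. If the $\Gamma_J$ are independent standard Gaussians,
then $\E\|\sum_J\Gamma_JR_J\|\le\sqrt{2\log(2n)}$.
\end{lem}

\begin{lem}\label{lem:shift}
If $\vg$ is standard Gaussian and $A=-A$ is a Borel set, then
$\PP(\vg-\vv\in A)\ge e^{-\|\vv\|^2/2}\,\PP(\vg\in A)$ for every $\vv$.
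\end{lem}
\Proof This standard bound follows from a change of variables and the symmetry of
$A$, which show that the left side equals
$e^{-\|\vv\|^2/2}\,\E\mathbf 1_A(\vg)\cosh\inner{\vg,\vv}$.
\eproof

\end{document}
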